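# Neural Temporal Difference Learning without a Spectral Gap: Effective-Dimension Rates along a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke, Wen and Zhang (2024) showed that temporal difference (TD) learning with an $L$-layer network needs $\tilde O(\epsilon^{-1})$ Markovian samples and width $\tilde O(\epsilon^{-2})$, provided that the nonzero eigenvalues of the tangent feature covariance stay away from zero. We prove a last-iterate bound that needs no such gap and is governed by the effective dimension of the features. Under their assumptions it lowers the width to $\tilde O(\epsilon^{-1})$ and improves the dependence on the gap and on the mixing time. Without a gap, and for fixed input dimension, it beats the best known $\tilde O(\epsilon^{-2})$ sample complexity. For activations such as GeLU it gives $\tilde O(\epsilon^{-3/2})$ with decreasing step sizes, and $\tilde O(\epsilon^{-1-\alpha})$ for every $\alpha>0$ when updates are spaced one mixing time apart. We also show that the exponent $3/2$ cannot be improved by any small non-increasing step sizes, already for three linear features.

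## 1. Introduction

TD learning (Sutton, 1988) evaluates a policy by repeatedly moving a value estimate toward a one-step bootstrapped target. In large problems the estimate is a neural network and the data form one trajectory. A finite-time analysis must then handle a nonlinear model, dependent samples and badly conditioned features together.

For linear features, Bhandari et al. (2018) proved two rates after $T$ samples: $\tilde O(T^{-1/2})$ regardless of conditioning, and $\tilde O(T^{-1})$ with constants that depend on the smallest covariance eigenvalue. Later work sharpened the constants and removed projections and tuning (Mou et al., 2024; Samsonov et al., 2024; Li et al., 2026). Lee and Orabona (2026) obtain both rates with one schedule. Kobeissi and Berthier (2026) prove a $1/T$ rate that is free of the smallest eigenvalue and proportional to the number of features. They use averaged iterates and independent samples, and leave the Markovian case open.

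For kernel features, rates determined by eigenvalue decay are known for batch estimators (Duan et al., 2024; Zou et al., 2025). The online analysis of Berthier et al. (2022) gives $\tilde O(T^{-1/2})$ for a general target in the kernel space. In supervised learning, Nitanda and Suzuki (2021) obtained rates determined by eigenvalue decay for wide networks.

For neural TD and Q-learning, Cai et al. (2019), Xu and Gu (2020) and Tian et al. (2023) proved $\tilde O(\epsilon^{-2})$ sample complexities. The closest work is Theorem 3.7 of Ke et al. (2024). Write $H=(1-\gamma)^{-1}$, let $\tau$ be the mixing time, $m$ the width and $\epsilon_{\rm app}$ the squared approximation error. If every nonzero eigenvalue of the tangent feature covariance is at least $\lambda_0$, they bound the squared error of the last iterate by

$$
3H^2\epsilon_{\rm app}+\tilde O\Big(\frac{H^2\tau}{\lambda_0^2\,T}+\frac{H}{\lambda_0\sqrt m}\Big).\tag{1}
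$$

This covariance has bounded trace, so the assumption forces its rank to be $O(1/\lambda_0)$ however wide the network is. That leads to the following question.

> *How fast does neural TD converge along one trajectory when nothing is assumed about the spectrum?*

| | Gap assumed | Activation | Width | Samples |
|---|---|---|---|---|
| Tian et al. (2023) | No | ELU, GeLU | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Ke et al. (2024) | Yes | ELU, GeLU | $\epsilon^{-2}$ | $\epsilon^{-1}$ |
| Corollary 3.5 | Yes | ELU, GeLU | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| Corollary 3.7 | No | ELU | $\epsilon^{-2}$ | $\epsilon^{-2+2/(d+2)}$ |
| Corollary 3.7 | No | GeLU | $\epsilon^{-2}$ | $\epsilon^{-3/2}$ |
| Corollary 3.7, spaced updates | No | GeLU | $\epsilon^{-3+2\alpha}$ | $\epsilon^{-1-\alpha}$ |

*Table 1. Sufficient width and samples, up to logarithms, for error $\epsilon$ beyond the approximation term. The input dimension $d\ge2$ is fixed, and $\alpha\in(0,1/2]$ is arbitrary.*

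We make three contributions.

- We bound the last iterate of neural TD in terms of the effective dimension (Theorem 3.4). Under a gap, the factor $H^2\tau/\lambda_0^2$ in (1) becomes at most $H^2/\lambda_0+H^{3/2}\tau$ in the leading term, and $m^{-1/2}$ becomes $m^{-1}$.
- We bound the effective dimension of a finite-width deep network for every state distribution (Proposition 3.6). This gives the gap-free rows of Table 1.
- We prove an $\Omega(T^{-2/3})$ lower bound for linear TD with non-increasing step sizes, with or without averaging (Theorem 4.1). Hence the rate of Kobeissi and Berthier does not extend to trajectories for the same algorithm. Spacing the updates recovers it, up to logarithms and the mixing time.

## 2. Preliminaries

Consider a Markov decision process with a general state space, rewards $|r|\le R_{\max}$, discount $\gamma\in(0,1)$ and a fixed policy $\pi$. Write $z=(s,a)$, and let $P$ be the transition operator of the chain $(z_t)$ under $\pi$. The action-value function solves $Q^\pi=r+\gamma PQ^\pi$.

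The network input is $x^{(0)}=\phi(z)\in\mathbb R^d$ with $\|\phi(z)\|=1$, and

$$
x^{(l)}=m^{-1/2}\sigma\big(W_lx^{(l-1)}\big)\quad(1\le l\le L),\qquad Q(z;\theta)=b^\top x^{(L)}.\tag{2}
$$

Here $m\ge\max\{d,2\}$ and $\theta$ stacks the entries of $W_1,\dots,W_L$. The entries of the initial point $\theta^0$ are independent standard Gaussians. The vector $b$ consists of independent random signs and is not trained.

This is the scaling used in the experiments of Ke et al. Their equation (4) has a further factor $m^{-1/2}$, which we omit because it would make every covariance eigenvalue $O(1/m)$.

**Assumption 2.1.** Both $\sigma$ and $\sigma'$ are Lipschitz.

Let $S_R=\{\theta:\|\theta-\theta^0\|\le R\}$. We study the same iteration as Ke et al.

> **Algorithm 1 (neural TD).** For $t=0,\dots,T-1$, observe $(z_t,r(z_t),z_{t+1})$ and set
> $$\Delta_t=Q(z_t;\theta^t)-r(z_t)-\gamma Q(z_{t+1};\theta^t),\qquad \theta^{t+1}=\Pi_{S_R}\big(\theta^t-\eta_t\Delta_t\nabla_\theta Q(z_t;\theta^t)\big).$$
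> Return $\theta^T$.

Only the radius and the step sizes will differ from theirs. Fix a number of updates $N\ge3$, an initial step $\eta>0$ and an integer $\tau\ge 2$, and put $n=N/\log N$.

- **Dense schedule:** $T=N$ and $\eta_t=\eta e^{-t/n}$.
- **Sparse schedule:** $T=N\tau$, $\eta_{k\tau}=\eta e^{-k/n}$ for $k<N$, and all other steps are zero.

Geometric decay was used for least squares by Ge et al. (2019) and for linear TD by Li et al. (2026). The sparse schedule is the data-dropping device of Bresler et al. (2020).

## 3. Convergence of Neural Temporal Difference Learning

### 3.1 Basic Settings and Assumptions

We keep the two sampling assumptions of Ke et al.

**Assumption 3.1.** There are $\kappa>0$ and $\rho\in(0,1)$ such that, from every initial state, the law of $s_t$ is within $\kappa\rho^t$ of the stationary law in total variation.

**Assumption 3.2.** The chain starts in stationarity.

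Let $\mu$ be the stationary law of $z_t$. From now on $\tau\ge2$ is the least integer with $\kappa\rho^{\tau-2}\le N^{-3}$. Define

$$
\psi(z)=\nabla_\theta Q(z;\theta^0),\qquad \widehat Q(z;\theta)=Q(z;\theta^0)+\psi(z)^\top(\theta-\theta^0),\qquad \Sigma=\mathbb E_\mu[\psi\psi^\top].
$$

For a comparison radius $\omega>0$, the approximation error is the one in (1):

$$
\epsilon_{\rm app}=\min_{\theta\in S_\omega}\|\widehat Q(\cdot;\theta)-Q^\pi\|_\mu^2 .
$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and let $\lambda_+$ be the smallest nonzero one. The effective dimension is

$$
\mathcal N(\lambda)=\sum_i\min\{1,\lambda_i/\lambda\}.
$$

The network enters the convergence proof only through the next lemma. It is a version of the near-linearity estimate of Liu et al. (2020) that holds on large balls. We prove it in Appendix C.

**Lemma 3.3.** Under Assumption 2.1 there are constants $G\ge1$ and $C$, depending only on $L$ and $\sigma$, with the following property. Put $Q_0=C\sqrt{d\log(m/\delta)}$ and $\beta=Q_0/\sqrt m$. With probability at least $1-\delta-Le^{-m/2}$, for all $z$ and all $\theta\in S_{\sqrt m}$,

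$$
|Q(z;\theta^0)|\le Q_0,\qquad \|\nabla_\theta Q(z;\theta)\|\le G,\qquad \|\nabla_\theta Q(z;\theta)-\psi(z)\|\le\beta\|\theta-\theta^0\|.\tag{3}
$$

### 3.2 An Effective-Dimension Bound for Neural TD Learning

Set $B=R_{\max}+2(Q_0+G\omega)$ and $\iota=\log(N\dim\theta)$. Let $\tau_\circ=\tau$ for the dense schedule and $\tau_\circ=1$ for the sparse one. Expectations are conditional on the initialization.

**Theorem 3.4.** Suppose Assumptions 3.1 and 3.2 and the bounds (3) hold. There are positive constants $c_0,C_0,C$, depending only on $G$, such that the following is true. Let

$$
U=B^2(1+\eta^2n)+H\eta n\,(\epsilon_{\rm app}+\beta^2R^4),
$$

and assume

$$
n\ge4\max\{H,\tau_\circ\},\qquad \eta\le\frac{c_0}{H\tau_\circ\iota},\qquad C_0U\le R^2\le m.\tag{4}
$$

Then the output of Algorithm 1 satisfies

$$
\begin{aligned}
\mathbb E\|Q(\cdot;\theta^T)-Q^\pi\|_\mu^2\le C\Big[\,&H^{3/2}\epsilon_{\rm app}
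+\omega^2\min\Big\{\frac{H^{3/2}}{\eta n},\,e^{-\lambda_+\eta n/(2H)}\Big\}\\
&+\frac{B^2}{n}\Big(H^2\mathcal N\big(\tfrac1{\eta n}\big)+H^{3/2}\tau_\circ\Big)
+H^{5/2}\iota^2\beta^2R^4+\frac{R^2}{N^2}\\
&+\mathbf 1_{\rm dense}\,H^{5/2}\iota\,\tau^2B^2\eta^2\Big].
\end{aligned}\tag{5}
$$

Moreover, with probability at least $1-CN^{-2}$ the projection is never active.

The proof is in Appendix A. Its main difficulty is that the mean TD matrix is not symmetric and need not commute with $\Sigma$, so the error cannot be analyzed one eigenvalue at a time. We instead telescope the mean dynamics twice, once for the matrix and once for its transpose. Geometric decay lets us combine the two sums, because each step is essentially $1/n$ times the sum of the remaining steps.

In both corollaries below we take

$$
R^2=2C_0\big[B^2(1+\eta^2n)+H\eta n\,\epsilon_{\rm app}\big].\tag{6}
$$

The last condition in (4) then holds once $R^2\le m$ and $2C_0H\eta n\beta^2R^2\le1$. Any upper bound on $\epsilon_{\rm app}$ may be used in (6), at a corresponding cost in width. The notation $\tilde O$ hides logarithms and the dependence on $d,L,\sigma,\omega,R_{\max}$.

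**Corollary 3.5 (with a gap).** Suppose Assumptions 3.1 and 3.2 and the bounds (3) hold, and $\lambda_+\ge\lambda_0$. Use the dense schedule with $\eta=2H\log T/(\lambda_0n)$. If $T\ge\tilde\Omega(H^2\tau/\lambda_0)$ and $m\ge\tilde\Omega(H^2R^2/\lambda_0)$, then

$$
\mathbb E\|Q(\cdot;\theta^T)-Q^\pi\|_\mu^2\le CH^{3/2}\epsilon_{\rm app}
+\tilde O\Big(\frac{H^2\operatorname{rank}\Sigma+H^{3/2}\tau}{T}+\frac{H^{9/2}\tau^2}{\lambda_0^2T^2}+\frac{H^{5/2}R^4}{m}\Big).
$$

Here $\operatorname{rank}\Sigma\le G^2/\lambda_0$ and $R^2=\tilde O\big((1+H^2\epsilon_{\rm app})/\lambda_0\big)$.

*Proof.* The lower bound on $T$ gives the first two conditions in (4). These give $\eta^2n=O(1/\lambda_0)$, and hence the bound on $R^2$. The lower bound on $m$ gives the third condition. In (5) the exponential is at most $1/T$, and $\mathcal N\le\operatorname{rank}\Sigma\le\operatorname{tr}\Sigma/\lambda_0$. ∎

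So under the hypotheses of Ke et al., both $T$ and $m$ can be $\tilde O(\epsilon^{-1})$. To remove the gap, we use the fact that smoothness of the activation limits the effective dimension. The proof is in Appendix C.

**Proposition 3.6.** Suppose $\sigma',\dots,\sigma^{(k)}$ are bounded and Lipschitz. For every $\mu$ and every $\lambda\in(0,1]$, with probability at least $1-\delta$,

$$
\mathcal N(\lambda)\le C\log^{C}(em/\delta)\,\lambda^{-d/(d+2k)},
$$

where $C$ depends only on $d,k,L,\sigma$.

The case $k=1$ is Assumption 2.1. GeLU, sigmoid, tanh and softplus allow every $k$.

**Corollary 3.7 (without a gap).** Suppose Assumptions 3.1 and 3.2 hold and $\sigma$ is as in Proposition 3.6. Fix $\alpha\in[\frac d{d+2k},1]$, and treat $\gamma,\kappa,\rho,k$ as constants. For small $\epsilon>0$ take

$$
n\asymp\epsilon^{-1-\alpha},\qquad \eta=\frac1{\epsilon n},\qquad m\ge\tilde\Omega\big(\epsilon^{-3+2\alpha}+\epsilon_{\rm app}\,\epsilon^{-2}\big),
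$$

with $m$ polynomial in $1/\epsilon$. With probability at least $1-2\delta-Le^{-m/2}$ over the initialization, the sparse schedule uses $T=\tilde O(\epsilon^{-1-\alpha})$ samples and achieves

$$
\mathbb E\|Q(\cdot;\theta^T)-Q^\pi\|_\mu^2\le CH^{3/2}\epsilon_{\rm app}+\tilde O(\epsilon).
$$

If $\alpha\ge1/2$, the same holds for the dense schedule.

*Proof.* We have $\tau=O(\log N)$, $\eta\asymp\epsilon^\alpha$, $\epsilon_{\rm app}=\tilde O(1)$ and $R^2=\tilde O(\epsilon^{\alpha-1}+\epsilon_{\rm app}/\epsilon)$. Thus (4) holds for small $\epsilon$, and the choice of $m$ gives $H^{5/2}\iota^2\beta^2R^4\le\epsilon+\epsilon_{\rm app}$. By Proposition 3.6, $\mathcal N(\epsilon)/n=\tilde O(\epsilon)$. The terms $1/(\eta n)$, $\tau_\circ/n$ and $R^2/N^2$ are also $\tilde O(\epsilon)$. The last term of (5) is $\tilde O(\epsilon^{2\alpha})$ when present. ∎

The rate $T^{-1/(1+\alpha)}$ has the exponent that Duan et al. (2024) show to be minimax for kernel policy evaluation with eigenvalues $\lambda_i\asymp i^{-1/\alpha}$.

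## 4. A Lower Bound for Non-Increasing Step Sizes

The $\eta^2$ term in (5) limits the gap-free guarantee for the dense schedule to $T^{-2/3}$. Markovian data are known to create an asymptotic bias proportional to a constant step size (Bresler et al., 2020; Huo et al., 2023). We show that neither decay nor averaging avoids its cost.

**Theorem 4.1.** For every $T\ge250$ there is a four-state problem with $\gamma=1/2$ and linear features $\psi\in\mathbb R^3$ such that:

- successive states are independent, and $\|\psi\|^2\le6$;
- $Q^\pi=\psi^\top\theta^*$ for some $\theta^*$ with $\|\theta^*-\theta^0\|=1$;
- for all deterministic steps $1/10\ge\eta_0\ge\eta_1\ge\dots\ge0$ and every deterministic convex combination $\bar\theta$ of the unprojected TD iterates $\theta^0,\dots,\theta^T$,

$$
\mathbb E\|\psi^\top\bar\theta-Q^\pi\|_\mu^2\ge\tfrac1{11}T^{-2/3}.
$$

The proof is in Appendix B. The only dependence in this example is that consecutive transitions share a state.

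Theorem 3.4 covers linear models, with $\beta=0$ and without the constraint $R^2\le m$. On this example it gives $\tilde O(T^{-2/3})$ for the dense schedule with $\eta=T^{-1/3}$, and $\tilde O(T^{-1})$ for the sparse schedule. The lower bound concerns only the mean of the iterates. By Lemma A.4 and Cauchy–Schwarz, the projection moves that mean by $O(R/N)$. So the last term of (5) cannot be dropped for models satisfying (3), and the exponent $2/3$ is sharp.

## 5. Conclusion

Neural TD converges faster than $T^{-1/2}$ without a spectral gap, and with a gap it needs only the square root of the previously required width.

The results have several limits. The schedules use $T$ and a bound on the mixing time, and the projection radius exceeds the comparison radius. The constant in Proposition 3.6 grows exponentially with $d$. For $\alpha<1/2$ our width exceeds $\epsilon^{-2}$, and we do not claim it is optimal. The lower bound is proved for linear features, not for the architecture (2). Finally, our proof uses linearity of the Bellman operator, so it does not cover the Q-learning extensions of Ke et al.

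## References

- Bach, F., Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*.
- Berthier, E., Kobeissi, Z., Bach, F. (2022). A non-asymptotic analysis of non-parametric temporal-difference learning. arXiv:2205.11831.
- Bhandari, J., Russo, D., Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*.
- Bresler, G., Jain, P., Nagaraj, D., Netrapalli, P., Wu, X. (2020). Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916.
- Cai, Q., Yang, Z., Lee, J. D., Wang, Z. (2019). Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
- Crouzeix, M., Palencia, C. (2017). The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*
- Duan, Y., Wang, M., Wainwright, M. J. (2024). Optimal policy evaluation using kernel-based temporal difference methods. *Ann. Statist.*; arXiv:2109.12002.
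- Ge, R., Kakade, S., Kidambi, R., Netrapalli, P. (2019). The step decay schedule. *NeurIPS*.
- Huo, D., Chen, Y., Xie, Q. (2023). Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953.
- Ke, Z., Wen, Z., Zhang, J. (2024). An improved finite-time analysis of temporal difference learning with deep neural networks. *ICML*; arXiv:2405.04017.
- Kobeissi, Z., Berthier, E. (2026). Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.
- Lee, W.-C., Orabona, F. (2026). A single stepsize suffices for unprojected linear TD(0). arXiv:2606.24981.
- Li, Y., Schmidt, M., Babanezhad, R., Vaswani, S. (2026). Towards parameter-free temporal difference learning. arXiv:2603.02577.
- Liu, C., Zhu, L., Belkin, M. (2020). On the linearity of large non-linear models. *NeurIPS*.
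- Mou, W., Pananjady, A., Wainwright, M. J., Bartlett, P. (2024). Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. *Math. Stat. Learn.*
- Nitanda, A., Suzuki, T. (2021). Optimal rates for averaged stochastic gradient descent under neural tangent kernel regime. arXiv:2006.12297.
- Samsonov, S., Tiapkin, D., Naumov, A., Moulines, E. (2024). Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. *COLT*.
- Schapire, R., Warmuth, M. (1996). On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*.
- Sutton, R. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*.
- Tian, H., Paschalidis, I., Olshevsky, A. (2023). On the performance of temporal difference learning with neural networks. *ICLR*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
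- Xu, P., Gu, Q. (2020). A finite-time analysis of Q-learning with neural network function approximation. *ICML*.
- Zou, L., Ren, W., Zhang, W., Ding, L., Li, S. (2025). Sampling complexity of TD and PPO in RKHS. arXiv:2509.24991.

## A. Details of Section 3

The symbol $\lesssim$ hides constants that depend only on $G$. They do not depend on $c_0$ or $C_0$ once $c_0$ is small and $C_0$ is large. Besides standard scalar inequalities, we use two published results.

- **Crouzeix and Palencia (2017).** For a square matrix $A$ and a polynomial $f$, we have $\|f(A)\|\le(1+\sqrt2)\sup|f(v^*Av)|$, where the supremum is over complex unit vectors $v$.
- **Matrix Chernoff (Tropp, 2012).** Let $X_i$ be independent positive semidefinite $k\times k$ matrices with $\|X_i\|\le a$ and $\|\sum\mathbb EX_i\|\le1$. Then $\mathbb P(\|\sum X_i\|\ge y)\le k(e/y)^{y/a}$ for $y\ge e$.

### A.1 Notation and Reduction

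In this appendix $t=0,\dots,N-1$ counts updates. Thus $\eta_t=\eta e^{-t/n}$, and update $t$ uses a transition $(z_t,z_t')$. In the dense case $z_t'=z_{t+1}$.

Let $\theta^\circ\in S_\omega$ attain $\epsilon_{\rm app}$. Put $f^\circ=\widehat Q(\cdot;\theta^\circ)$, $h=f^\circ-Q^\pi$ and $\zeta=\beta R^2$. By (3), $|Q-\widehat Q|\le\zeta/2$ on $S_R$. Hence the squared error of Algorithm 1 is always $\lesssim R^2+\zeta^2+\epsilon_{\rm app}$, and the contribution of any event of probability $O(N^{-2})$ is covered by (5).

Given the trajectory up to some time, the state-action pair $j\ge1$ steps later has law within $\kappa\rho^{j-1}$ of $\mu$. In the sparse case, the joint law of the $N$ transitions is therefore within $N^{-2}$ of a product law. **So we may assume that the sparse transitions are independent.**

Write $\psi_t=\psi(z_t)$ and $\psi_t'=\psi(z_t')$, and define

$$
\ell_t(w)=(\psi_t-\gamma\psi_t')^\top w,\qquad \chi=-(I-\gamma P)h,\qquad \chi_t=\chi(z_t),\qquad \xi_t=\gamma\big(f^\circ(z_t')-Pf^\circ(z_t)\big).
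$$

Since $\chi=r+\gamma Pf^\circ-f^\circ$, we have $|\chi_t|,|\xi_t|\le B$. Also $\mathbb E\chi_t^2\le4\epsilon_{\rm app}$.

Define an unprojected process by $w_0=\theta^0-\theta^\circ$ and

$$
w_{t+1}=w_t-\eta_t\Delta_t(\psi_t+e_t),\qquad \Delta_t=\ell_t(w_t)-\xi_t-\chi_t+\nu_t.\tag{7}
$$

If $\theta=\theta^\circ+w_t$ lies in $S_R$, the perturbations are

$$
e_t=\nabla_\theta Q(z_t;\theta)-\psi_t,\qquad \nu_t=(Q-\widehat Q)(z_t;\theta)-\gamma(Q-\widehat Q)(z_t';\theta).
$$

Otherwise both are zero. Until it leaves $S_R$, the sequence $\theta^\circ+w_t$ coincides with Algorithm 1. At all times,

$$
\|e_t\|\le\beta R,\qquad|\nu_t|\le\zeta,\qquad|e_t^\top w_t|\le2\zeta,\qquad\|\psi_t+e_t\|\le G.
$$

Given $z_t$ and the earlier transitions, $w_t$ and $e_t$ are determined and $\xi_t$ has mean zero.

### A.2 The Mean Dynamics

Define

$$
A=\mathbb E[\psi_t(\psi_t-\gamma\psi_t')^\top],\qquad M_t=I-\eta_tA,\qquad \Gamma_t=\prod_{k=t}^{N-1}M_k,\qquad \Lambda_t=\sum_{k=t}^{N-1}\eta_k,
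$$

$$
K_t=\eta_t\Sigma^{1/2}\Gamma_{t+1},\qquad V=\sum_tK_t\Sigma K_t^\top,\qquad \Lambda=\Lambda_0.
$$

The matrices $M_t$ commute. Since $\eta_t=\eta/N+(1-e^{-1/n})\Lambda_t$,

$$
\eta n/2\le\Lambda\le2\eta n,\qquad \eta_t\le\frac{\eta+\Lambda_t}{n}\le\frac{1+\Lambda_{t+1}}n.\tag{8}
$$

**Lemma A.1.**

1. $\|\Sigma^{1/2}\Gamma_0\|^2\lesssim\min\{H^{3/2}/(\eta n),\,e^{-\lambda_+\eta n/(2H)}\}$ and $\|K_t\|^2\lesssim H^{3/2}\eta_t/n$.
2. $\operatorname{tr}V\lesssim H^2\mathcal N(1/(\eta n))/n$ and $\|V\|\lesssim H^{5/2}\iota/n$.

*Proof.* Let $D=\mathbb E[(\psi_t-\gamma\psi_t')(\psi_t-\gamma\psi_t')^\top]$. Stationarity gives

$$
A+A^\top=D+(1-\gamma^2)\Sigma.\tag{9}
$$

Jensen's inequality gives $A^\top A\preceq G^2D$. Exchanging $\psi_t$ and $\psi_t'$ transposes $A$ and fixes $D$, so also $AA^\top\preceq G^2D$. As $\eta G^2\le1/2$,

$$
I-M_t^\top M_t\succeq\eta_t\big(\tfrac12D+H^{-1}\Sigma\big),\qquad I-M_tM_t^\top\succeq\eta_tH^{-1}\Sigma.\tag{10}
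$$

In particular $\|M_t\|\le1$. Conjugating by $\Gamma_{t+1}$ and telescoping gives

$$
\sum_t\eta_t\Gamma_{t+1}^\top\big(\tfrac12D+H^{-1}\Sigma\big)\Gamma_{t+1}\preceq I-\Gamma_0^\top\Gamma_0,\tag{11}
$$

$$
\sum_{t\le k}\eta_t\Gamma_{t+1}\Sigma\Gamma_{t+1}^\top\preceq H\,\Gamma_{k+1}\Gamma_{k+1}^\top.\tag{12}
$$

*Part 1.* By Cauchy–Schwarz, each $y=v^*Av$ with $\|v\|=1$ has the form $a(1-\gamma u)$ with $0\le a\le G^2$ and $|u|\le1$. The number $g=1-\gamma u$ satisfies $|g|^2+1-\gamma^2\le2\operatorname{Re}g$. Hence $|y|^2\le2G^2\operatorname{Re}y$ and $|y|\le\sqrt H\operatorname{Re}y$. It follows that $|1-\eta_ky|^2\le1-\eta_k\operatorname{Re}y$, and so

$$
\Big|y\prod_{k\ge t}(1-\eta_ky)\Big|\le\sqrt H\,(\operatorname{Re}y)\,e^{-\Lambda_t\operatorname{Re}y/2}\le\sqrt H/\Lambda_t.
$$

The Crouzeix–Palencia theorem gives $\|A\Gamma_t\|\lesssim\sqrt H/\Lambda_t$. By (9), $\|\Sigma^{1/2}\Gamma_t\|^2\le2H\|A\Gamma_t\|$. The left side is also at most $G^2$, so

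$$
\|\Sigma^{1/2}\Gamma_t\|^2\lesssim H^{3/2}/(1+\Lambda_t).
$$

With (8), this gives both polynomial bounds.

For the exponential bound we restrict to the range of $\Sigma$, as Ke et al. do. This range contains $\psi_t$ and $\psi_t'$ almost surely. So $M_t$ preserves it and is the identity on its orthogonal complement. On the range, (10) gives $\|M_t\|^2\le1-\eta_t\lambda_+/H$. Multiply over $t$ and use (8).

*Part 2.* Bound one factor $\eta_t$ in $V$ by $(\eta+\sum_{k\ge t}\eta_k)/n$, exchange the sums and apply (12). This gives

$$
V\preceq\frac Hn\Big(\eta\Sigma+\sum_k\eta_k\Sigma^{1/2}\Gamma_{k+1}\Gamma_{k+1}^\top\Sigma^{1/2}\Big).
$$

By Part 1 each of the $N$ summands has norm $\lesssim H^{3/2}/n$, which proves the bound on $\|V\|$. Taking traces and using (11),

$$
\operatorname{tr}V\le\frac Hn\Big(\eta\operatorname{tr}\Sigma+H\operatorname{tr}(I-\Gamma_0^\top\Gamma_0)\Big).
$$

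Let $v$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda_i$, and put $a=1-\|\Gamma_0v\|^2\in[0,1]$. We have $I-\Gamma_0=\sum_t\eta_tA\Gamma_{t+1}$ and $|v^\top Aw|\le\sqrt{\lambda_i}\,\|D^{1/2}w\|$. Therefore, by (11),

$$
a\le2v^\top(I-\Gamma_0)v\le2\sqrt{\lambda_i}\sum_t\eta_t\|D^{1/2}\Gamma_{t+1}v\|\le2\sqrt{\lambda_i\Lambda}\,\sqrt{2a}.
$$

Thus $a\le\min\{1,8\Lambda\lambda_i\}$. Summing over an eigenbasis gives $\operatorname{tr}(I-\Gamma_0^\top\Gamma_0)\le16\,\mathcal N(1/(\eta n))$. Finally, $\eta\lambda_i\le\min\{1,\eta n\lambda_i\}$. ∎

**Lemma A.2.** The vector $\bar w=\sum_t\eta_t\Gamma_{t+1}\mathbb E_\mu[\psi\chi]$ satisfies $\|h+\psi^\top\bar w\|_\mu^2\lesssim H^{3/2}\epsilon_{\rm app}$.

*Proof.* Let $v=(A+\Lambda^{-1}I)^{-1}\mathbb E_\mu[\psi\chi]$, $f=h+\psi^\top v$ and $g=(I-\gamma P)f$. Then $v/\Lambda=-\mathbb E_\mu[\psi g]$, so $\|v\|^2/\Lambda=\langle h-f,g\rangle_\mu$. Since $P$ is a contraction on $L^2(\mu)$,

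$$
2\langle f,g\rangle_\mu=\|g\|_\mu^2+\|f\|_\mu^2-\gamma^2\|Pf\|_\mu^2\ge\|g\|_\mu^2+\|f\|_\mu^2/H.
$$

Combining this with $2\langle h,g\rangle_\mu\le\epsilon_{\rm app}+\|g\|_\mu^2$ gives

$$
2\|v\|^2/\Lambda+\|f\|_\mu^2/H\le\epsilon_{\rm app}.
$$

Substituting $\mathbb E_\mu[\psi\chi]=(A+\Lambda^{-1}I)v$ into $\bar w$ yields

$$
h+\psi^\top\bar w=f-\psi^\top\Gamma_0v+\Lambda^{-1}\sum_t\eta_t\psi^\top\Gamma_{t+1}v.
$$

The first term has squared norm at most $H\epsilon_{\rm app}$. The second has squared norm $\lesssim H^{3/2}\|v\|^2/\Lambda$ by Lemma A.1. The third has squared norm at most $H\|v\|^2/\Lambda$ by Jensen's inequality and (11). ∎

### A.3 Concentration and Stability

**Lemma A.3.** Let $Z_t(\cdot)$ be deterministic functions whose values are positive semidefinite matrices of size at most $\dim\theta$ and norm at most $a$. With probability at least $1-2N^{-2}$,

$$
\sum_tZ_t(z_t)\preceq e^2\Big(\sum_t\mathbb E_\mu Z_t+\tau_\circ a\iota I\Big).
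$$

*Proof.* Split the indices into residue classes modulo $\tau_\circ$. Replacing the samples of one class by independent ones costs at most $N^{-3}$ per sample in total variation. For each class put $F=\sum\mathbb E_\mu Z_t+a\iota I$, with the sum taken over that class. Apply the matrix Chernoff bound to $F^{-1/2}Z_tF^{-1/2}$ with $y=e^2$. The class sum is then $\preceq e^2F$ except with probability $\dim\theta\cdot e^{-e^2\iota}\le N^{-7}$. Add these inequalities over the at most $N$ classes. ∎

**Lemma A.4.** With probability $1-O(N^{-2})$, we have $\theta^\circ+w_t\in S_R$ for all $t\le N$. Moreover,

$$
\max_t\mathbb E\|w_t\|^2+\sum_t\eta_t\mathbb E\big[\ell_t(w_t)^2+(\Delta_t+\xi_t)^2\big]\lesssim U,\qquad \sum_t\eta_t^2\mathbb E\Delta_t^2\lesssim\eta U+\eta^2nB^2.\tag{13}
$$

*Proof.* Write $u_t=\psi_t^\top w_t$, $u_t'=\psi_t'^\top w_t$, $q_t=e_t^\top w_t$ and $\ell_t=u_t-\gamma u_t'$. Define

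$$
X_t=\eta_t\Big[\gamma^2u_t'^2-\Big(1-\frac1{2H}\Big)u_t^2\Big],\qquad Y_t=\eta_t\Big[2\xi_t(u_t+q_t)-\frac{(u_t+q_t)^2}{8H}\Big].
$$

Expand the squared norm of (7) and use

$$
-2\ell_tu_t=-\ell_t^2-u_t^2+\gamma^2u_t'^2,\qquad -2\ell_tq_t\le\tfrac14\ell_t^2+4q_t^2,
$$

$$
2(\chi_t-\nu_t)(u_t+q_t)\le\frac{(u_t+q_t)^2}{8H}+8H(\chi_t-\nu_t)^2.
$$

Together with $(u_t+q_t)^2\le2u_t^2+2q_t^2$, these give

$$
\|w_{t+1}\|^2\le\|w_t\|^2-\tfrac34\eta_t\ell_t^2+X_t+Y_t+CH\eta_t(\chi_t^2+\zeta^2)+G^2\eta_t^2\Delta_t^2.
$$

In the dense case the $X_t$ telescope along the trajectory, in the spirit of Schapire and Warmuth (1996). Indeed $|u_t'-u_{t+1}|\le G^2\eta_t|\Delta_t|$, so

$$
\gamma^2u_t'^2\le\gamma u_{t+1}^2+HG^4\eta_t^2\Delta_t^2.
$$

Since $n\ge4H$, we have $\gamma\eta_t\le(1-\frac1{2H})\eta_{t+1}$. Using $H\eta\le1$ and $\eta_ku_k^2\le\frac12\|w_k\|^2$, we obtain

$$
\sum_{t<k}X_t\le\tfrac12\|w_k\|^2+G^4\sum_{t<k}\eta_t^2\Delta_t^2.
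$$

Now use $\Delta_t^2\le4(\ell_t^2+2B^2+\zeta^2)$ and absorb the terms $\eta_t^2\ell_t^2$. For both schedules and every $k\le N$,

$$
\tfrac12\|w_k\|^2+\tfrac12\sum_{t<k}\eta_t\ell_t^2\le CU+CH\sum_{t<N}\eta_t\chi_t^2+\sum_{t<k}Y_t+\mathbf 1_{\rm sparse}\sum_{t<k}X_t.\tag{14}
$$

We have $\mathbb EY_t\le0$. In the sparse case, $u_t$ and $u_t'$ have the same law given the earlier transitions, so $\mathbb EX_t\le0$. Taking expectations in (14) and using the formula for $\Delta_t$ proves (13).

Let $k^*$ be the first exit time from $S_R$. Each of the next three bounds fails with probability $O(N^{-2})$.

- By Lemma A.3, $H\sum_t\eta_t\chi_t^2\lesssim H\Lambda\epsilon_{\rm app}+H\tau_\circ\iota\eta B^2\lesssim U$.
- By Hoeffding's lemma, $\exp\big(\sum_{t<k}Y_t/(16H\eta B^2)\big)$ is a supermartingale. Ville's inequality gives $\max_k\sum_{t<k}Y_t\le32H\eta B^2\log N\le B^2$.
- In the sparse case, for $t<k^*$ we have $|X_t|\le a:=4\eta G^2R^2$. Put $g_t=\eta_tw_t^\top\Sigma w_t$. Given the earlier transitions, $X_t$ has mean at most $-g_t/(2H)$ and second moment at most $2ag_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp\big(\sum_{t<k\wedge k^*}X_t/(4Ha)\big)$ is a supermartingale. Hence $\max_k\sum_{t<k\wedge k^*}X_t\le8Ha\log N\le R^2/100$.

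If these bounds hold and $k^*\le N$, then (14) gives $\|w_{k^*}\|^2\le CU+R^2/50\le R^2/16$. Since $\omega\le R/4$, this contradicts the definition of $k^*$. ∎

### A.4 Proof of Theorem 3.4

Let $\mathcal E$ be the event that there is no exit from $S_R$ and that

$$
\Big\|\sum_tK_t\psi_ty_t\Big\|^2\lesssim\frac{H^{5/2}\iota}{n}\sum_ty_t^2\qquad\text{for all real }y_0,\dots,y_{N-1}.\tag{15}
$$

Inequality (15) is a bound on $\|\sum_tK_t\psi_t\psi_t^\top K_t^\top\|$, which Lemmas A.1 and A.3 supply because $\tau_\circ\eta\le1$. With Lemma A.4, this gives $\mathbb P(\mathcal E^c)\lesssim N^{-2}$. The claim about the projection follows, and it remains to bound the error on $\mathcal E$.

Put

$$
F_t(w)=\psi_t\big(\ell_t(w)-\chi_t\big)-\big(Aw-\mathbb E_\mu[\psi\chi]\big),
$$

which has mean zero for fixed $w$. Unrolling (7) gives

$$
\Sigma^{1/2}(w_N-\Gamma_0w_0-\bar w)=\underbrace{\sum_tK_t\psi_t\xi_t}_{I_1}-\underbrace{\sum_tK_t(\psi_t\nu_t+\Delta_te_t)}_{I_2}-\underbrace{\sum_tK_tF_t(w_t)}_{I_3}.
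$$

Hence, on $\mathcal E$,

$$
\|Q(\cdot;\theta^T)-Q^\pi\|_\mu\le\zeta+\|h+\psi^\top\bar w\|_\mu+\omega\|\Sigma^{1/2}\Gamma_0\|+\|I_1\|+\|I_2\|+\|I_3\|.\tag{16}
$$

Lemmas A.1 and A.2 control the deterministic terms. We bound the other three in turn.

**The Bellman noise $I_1$.** Its summands are martingale differences, so

$$
\mathbb E\|I_1\|^2\le B^2\operatorname{tr}V.
$$

**The nonlinearity $I_2$.** On $\mathcal E$, (15) gives $\|\sum_tK_t\psi_t\nu_t\|^2\lesssim H^{5/2}\iota^2\zeta^2$. For the rest, write $\Delta_t=(\Delta_t+\xi_t)-\xi_t$. Cauchy–Schwarz, Lemma A.1 and (13) give

$$
\mathbb E\Big\|\sum_tK_te_t(\Delta_t+\xi_t)\Big\|^2\le\beta^2R^2\Big(\sum_t\frac{\|K_t\|^2}{\eta_t}\Big)\sum_t\eta_t\mathbb E(\Delta_t+\xi_t)^2\lesssim H^{3/2}\iota\beta^2R^2U.
$$

The martingale $\sum_tK_te_t\xi_t$ has second moment $\lesssim H^{3/2}\eta\beta^2R^2B^2$. Since $B^2\le U\le R^2$,

$$
\mathbb E\big[\|I_2\|^2\mathbf 1_{\mathcal E}\big]\lesssim H^{5/2}\iota^2\zeta^2.
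$$

**The sampling error $I_3$, dense schedule.** As in Bhandari et al. (2018), we compare with a lagged iterate. Let $t^-=\max\{t-\tau,0\}$. By (13),

$$
\Xi:=\sum_t\mathbb E\|w_t-w_{t^-}\|^2\le G^2\tau^2\sum_t\eta_t^2\mathbb E\Delta_t^2\lesssim\tau^2(\eta U+\eta^2nB^2).
$$

We have $F_t(w_t)-F_t(w_{t^-})=\psi_t\ell_t(w_t-w_{t^-})-A(w_t-w_{t^-})$. Also, $Aw=\Sigma^{1/2}y$ for some $y$ with $\|y\|\le2G\|w\|$, because $|v^\top Aw|\le2G\|\Sigma^{1/2}v\|\|w\|$ for all $v$. Apply (15) to the first part, and $\|\sum_tK_t\Sigma^{1/2}y_t\|^2\le\|V\|\sum_t\|y_t\|^2$ to the second. This gives

$$
\mathbb E\Big[\Big\|\sum_tK_t\big(F_t(w_t)-F_t(w_{t^-})\big)\Big\|^2\mathbf 1_{\mathcal E}\Big]\lesssim\frac{H^{5/2}\iota\,\Xi}{n}.
$$

Next let $J_t=K_tF_t(w_{t^-})$. Let $\mathcal G_t$ be generated by $z_0,\dots,z_{t-\tau+1}$ for $t\ge\tau$, and be trivial for $t<\tau$. Since $J_t$ is $\mathcal G_{t+\tau}$-measurable, the terms $J_t-\mathbb E[J_t\mid\mathcal G_t]$ are martingale differences along each residue class modulo $\tau$. Moreover $Aw_{t^-}-\mathbb E_\mu[\psi\chi]$ is $\mathcal G_t$-measurable. Therefore

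$$
\mathbb E\Big\|\sum_t\big(J_t-\mathbb E[J_t\mid\mathcal G_t]\big)\Big\|^2\le\tau G^2\sum_t\|K_t\|^2\,\mathbb E\big(\ell_t(w_{t^-})-\chi_t\big)^2\lesssim\frac{H^{3/2}\tau}{n}(U+\eta\Xi).
$$

For $t<\tau$ the conditional mean vanishes by stationarity. For $t\ge\tau$, mixing bounds its norm by $CN^{-3}\|K_t\|(\|w_{t^-}\|+B)$. So the sum of the conditional means has second moment $\lesssim H^{3/2}U/n$.

Adding the three estimates and using $H\tau\iota\eta\le1$,

$$
\begin{aligned}
\mathbb E\big[\|I_3\|^2\mathbf 1_{\mathcal E}\big]&\lesssim\frac{H^{3/2}\tau U}{n}+H^{5/2}\iota\tau^2B^2\eta^2\\
&\lesssim H^{3/2}\Big(\frac{\tau B^2}n+\epsilon_{\rm app}+\zeta^2\Big)+H^{5/2}\iota\tau^2B^2\eta^2.
\end{aligned}
$$

**The sampling error $I_3$, sparse schedule.** Now the summands are martingale differences, so

$$
\mathbb E\|I_3\|^2\le\sum_t\mathbb E\big[\|K_t\psi_t\|^2(\ell_t(w_t)-\chi_t)^2\big].\tag{17}
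$$

We separate the noise-driven part of $w_t$ and bound its covariance, as is done for least squares by Bach and Moulines (2013). Write $w_t=v_t+y_t$, where

$$
v_0=0,\qquad v_{t+1}=v_t-\eta_t\psi_t\big(\ell_t(v_t)-\xi_t\big).
$$

We claim that $\mathbb Ev_tv_t^\top\preceq aI$ with $a=4H\eta B^2$. Suppose this holds at time $t$. By independence,

$$
\mathbb E[\ell_t(v_t)^2\mid z_t,z_t']\le4G^2a\le B^2.
$$

The mean of $v_{t+1}$ given $v_t$ is $M_tv_t$, so (10) gives

$$
\mathbb Ev_{t+1}v_{t+1}^\top\preceq aM_tM_t^\top+4\eta_t^2B^2\Sigma\preceq aI.
$$

This proves the claim. The contribution of $v_t$ to (17) is therefore $\lesssim B^2\operatorname{tr}V$.

The remainder satisfies $y_0=w_0$ and

$$
y_{t+1}=y_t-\eta_t\psi_t\big(\ell_t(y_t)-\chi_t+\nu_t\big)-\eta_t\Delta_te_t.
$$

Expand its squared norm. By (9) and independence,

$$
2\,\mathbb E[\ell_t(y_t)\psi_t^\top y_t]\ge\mathbb E\ell_t(y_t)^2+H^{-1}\mathbb E(\psi_t^\top y_t)^2.
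$$

The last term absorbs the cross term involving $\chi_t-\nu_t$, by Young's inequality. Also $\mathbb E[\xi_te_t^\top y_t]=0$, and

$$
2\big|(\Delta_t+\xi_t)e_t^\top y_t\big|\le\|y_t\|^2/\Lambda+\Lambda\beta^2R^2(\Delta_t+\xi_t)^2.
$$

Hence

$$
\mathbb E\|y_{t+1}\|^2+\tfrac12\eta_t\mathbb E\ell_t(y_t)^2\le(1+\eta_t/\Lambda)\,\mathbb E\|y_t\|^2+g_t,
$$

where

$$
g_t=CH\eta_t(\epsilon_{\rm app}+\zeta^2)+\beta^2R^2\big(\Lambda\eta_t\mathbb E(\Delta_t+\xi_t)^2+2\eta_t^2\mathbb E\Delta_t^2\big).
$$

By (13) and $B^2\le U\le R^2$, we have $\sum_tg_t\lesssim H\Lambda(\epsilon_{\rm app}+\zeta^2)$. Since $\prod_t(1+\eta_t/\Lambda)\le e$, summing the recursion gives

$$
\sum_t\eta_t\mathbb E\ell_t(y_t)^2\lesssim\omega^2+H\Lambda(\epsilon_{\rm app}+\zeta^2).
$$

Insert this in (17), and use $\|K_t\|^2\lesssim H^{3/2}\eta_t/n$ and $H\eta\le1$. We get

$$
\mathbb E\|I_3\|^2\lesssim B^2\operatorname{tr}V+H^{3/2}\Big(\frac{B^2}n+\epsilon_{\rm app}+\zeta^2\Big).
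$$

For either schedule, squaring (16) and inserting these estimates together with Lemma A.1 proves (5). ∎

## B. Details of Section 4

*Proof of Theorem 4.1.* Let $\lambda=(4T)^{-2/3}$, so that $\sqrt\lambda\le1/10$. There is one action, and the states $(p_t,q_t)$ are independent and uniform on $\{-1,1\}^2$. Take

$$
\psi(p,q)=(1+p,\ q,\ \sqrt\lambda\,pq),\qquad r(p,q)=q+\sqrt\lambda\,pq,\qquad\theta^0=(0,1,0).
$$

The reward has mean zero, so $Q^\pi=r$ and $\theta^*=(0,1,1)$. Write $\theta^t=(u_t,v_t,y_t/\sqrt\lambda)$. The TD error is given by

$$
-\Delta_t=(1-v_t)q_t+(\sqrt\lambda-y_t)p_tq_t-u_t(1+p_t)+\tfrac12\big[u_t(1+p_{t+1})+v_tq_{t+1}+y_tp_{t+1}q_{t+1}\big].
$$

The increments of $u_t,v_t,y_t$ are $-\eta_t\Delta_t$ times $1+p_t$, $q_t$ and $\lambda p_tq_t$, respectively.

Let $V_t=\mathbb Ev_t$ and $Y_t=\mathbb Ey_t$, and define

$$
a_t=\mathbb E[u_tq_t],\qquad b_t=\mathbb E[u_tp_tq_t],\qquad c_t=\mathbb E[v_tp_t],\qquad e_t=\mathbb E[y_tp_t].
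$$

These four correlations vanish at $t=0$. Put $D_t=a_t+\frac12b_t+c_t$ and $D_t'=\frac12a_t+b_t+e_t$. Since $(p_{t+1},q_{t+1})$ is independent of the past, the six moments obey the closed system

$$
a_{t+1}=\tfrac{\eta_t}2(V_t+c_t),\qquad b_{t+1}=\tfrac{\eta_t}2(Y_t+e_t),\qquad c_{t+1}=\tfrac{\eta_t}2a_t,\qquad e_{t+1}=\tfrac{\lambda\eta_t}2b_t,
$$

$$
V_{t+1}-1=(1-\eta_t)(V_t-1)-\eta_tD_t',\qquad Y_{t+1}=(1-\lambda\eta_t)Y_t+\lambda\eta_t(\sqrt\lambda-D_t).
$$

We show by induction that $|V_t-1|,|Y_t|\le1/5$ and that $a_t,b_t,c_t,e_t,D_t,D_t'$ lie in $[-1/10,1/10]$. This is true at $t=0$. If it is true at time $t$, the last two recursions are convex combinations and preserve the bounds on $V$ and $Y$. The first four give

$$
0.35\eta_t\le a_{t+1}\le0.65\eta_t,\qquad|b_{t+1}|\le0.15\eta_t,\qquad|c_{t+1}|,|e_{t+1}|\le0.05\eta_t.
$$

Hence $\eta_t/5\le D_{t+1}\le\eta_t$ and $|D_{t+1}'|\le\eta_t$, which completes the induction.

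The steps are non-increasing, so $D_t\ge\eta_t/5$ for $t\ge1$. For such $t$,

$$
Y_{t+1}\le\max\{Y_t,0\}+\lambda\eta_t\big(\sqrt\lambda-\eta_t/5\big)\le\max\{Y_t,0\}+\tfrac54\lambda^2.
$$

Since $Y_1\le\sqrt\lambda/10$ and $\lambda^2T=\sqrt\lambda/4$, we get $Y_t\le\sqrt\lambda/2$ for all $t\le T$. So the third coordinate of $\bar\theta$ has mean at most $1/2$. The three features are orthogonal in $L^2(\mu)$, and Jensen's inequality gives

$$
\mathbb E\|\psi^\top\bar\theta-Q^\pi\|_\mu^2\ge\lambda/4\ge T^{-2/3}/11.\qquad∎
$$

## C. Supporting Lemmas for the Multi-layer Network

Let $h^{(l)}=W_lx^{(l-1)}$ and $D_l=\operatorname{diag}\sigma'(h^{(l)})$. Backpropagation reads

$$
u^{(L)}=b,\qquad u^{(l-1)}=m^{-1/2}W_l^\top D_lu^{(l)},\qquad \nabla_{W_l}Q=m^{-1/2}D_lu^{(l)}(x^{(l-1)})^\top.\tag{18}
$$

### C.1 Proof of Lemma 3.3

Constants depend only on $L$ and $\sigma$, and an index $0$ marks values at initialization. By the Gaussian operator norm bound, all $\|W_l^0\|\le3\sqrt m$ with probability at least $1-Le^{-m/2}$. Condition on such weights.

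Let $\varrho=\|\theta-\theta^0\|\le\sqrt m$, so that $\|W_l\|\le4\sqrt m$. Induction over the layers gives $\|x^{(l)}\|\le C$ and $\|u^{(l)}\|\le C\sqrt m$. By (18), the gradient is bounded by a constant $G$. Next,

$$
\|h^{(l)}-h_0^{(l)}\|\le C\varrho+3\sqrt m\,\|x^{(l-1)}-x_0^{(l-1)}\|.
$$

By induction, $\|h^{(l)}-h_0^{(l)}\|\le C\varrho$ and $\|x^{(l)}-x_0^{(l)}\|\le C\varrho/\sqrt m$.

Let $M=1+\sup\max_{1\le l\le L}\|u_0^{(l)}\|_\infty$, with the supremum over unit inputs. Then

$$
\|D_lu^{(l)}-D_l^0u_0^{(l)}\|\le C\|u^{(l)}-u_0^{(l)}\|+CM\|h^{(l)}-h_0^{(l)}\|,
$$

$$
\|u^{(l-1)}-u_0^{(l-1)}\|\le C\varrho+3\|D_lu^{(l)}-D_l^0u_0^{(l)}\|.
$$

Backward induction bounds both left sides by $CM\varrho$. By (18), $\|\nabla_\theta Q-\psi\|\le CM\varrho/\sqrt m$.

It remains to bound $M$ and the initial output. The output and each coordinate of $u_0^{(l)}$ have the form $b^\top v(x)$, where $v$ does not depend on $b$, $\|v(x)\|\le C$, and $v$ is $C\sqrt m$-Lipschitz in the input $x$. Thus $b^\top v$ is $Cm$-Lipschitz. Take a $1/m$-net of the sphere with at most $(3m)^d$ points. Apply Hoeffding's inequality and a union bound over the net and the $Lm+1$ functions. With probability at least $1-\delta$, all of them are bounded on the sphere by $C\sqrt{d\log(m/\delta)}$. ∎

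### C.2 Proof of Proposition 3.6

Here the randomness is the initialization. Call a family of random variables *tame* if their $L^q$ norms are at most $C(q+\log m)^C$ for all $q\ge2$, with one constant $C=C(d,k,L,\sigma)$. Sums and products of boundedly many tame variables are tame. So is the maximum of $m$ of them, as one sees by passing to the exponent $q+\log m$. The norms $\|W_l^0\|/\sqrt m$ are tame.

Fix a unit-speed segment in the unit ball, and let $\partial$ denote differentiation along it. We claim that $\|\partial^jx^{(l)}\|$ is tame for $0\le j\le k$, uniformly over segments and points on them. This is clear for $l=0$.

Suppose it holds for $l-1$. Given the earlier layers, each coordinate of $\partial^jh^{(l)}=W_l^0\partial^jx^{(l-1)}$ is a centered Gaussian with tame standard deviation. So $\|\partial^jh^{(l)}\|_\infty$ is tame. By the chain rule, both $\|\partial^jx^{(l)}\|\le\|\partial^j\sigma(h^{(l)})\|_\infty$ and $\|\partial^jD_l\|$ are bounded by polynomials in these quantities. For $\partial^kD_l$ this holds almost everywhere on the segment, because $\sigma^{(k)}$ is Lipschitz. The claim follows. By (18), Leibniz's rule and $\|b\|=\sqrt m$, the derivative $\partial^k\psi$ also has a tame bound almost everywhere.

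For $a\in(0,1]$, take an $a$-net of the sphere with at most $(3/a)^d$ points. Let $\tilde\psi(x)$ be the Taylor polynomial of $\psi$ of degree $k-1$ at the net point nearest to $x$. The integral form of the remainder and Minkowski's inequality show that $a^{-k}\|\psi(x)-\tilde\psi(x)\|$ is tame, uniformly in $x$. Hence $a^{-2k}\,\mathbb E_\mu\|\psi-\tilde\psi\|^2$ is tame. Markov's inequality with $q=2+\log(1/\delta)$ gives, with probability at least $1-\delta$,

$$
\mathbb E_\mu\|\psi-\tilde\psi\|^2\le C\log^C(em/\delta)\,a^{2k}.
$$

The values of $\tilde\psi$ lie in the span of the Taylor coefficients, which has dimension at most $J=\big\lceil(3/a)^d\binom{d+k-1}{d}\big\rceil$. By the variational characterization of eigenvalues, $\sum_{i>J}\lambda_i\le\mathbb E_\mu\|\psi-\tilde\psi\|^2$. Therefore

$$
\mathcal N(\lambda)\le J+C\log^C(em/\delta)\,a^{2k}/\lambda.
$$

Choosing $a=\lambda^{1/(d+2k)}$ completes the proof. ∎
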